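\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm,natbib,booktabs,setspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Nearly Optimal Revenue Guarantees against No-Regret Bidders in Stationary Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How much revenue can the seller of one good guarantee, over all information structures, when $N$ buyers bid by no-regret learning? I assume that values lie in $[0,1]$, that rounds are independent and identically distributed, and that regret is measured against rules that map a buyer's own signal to a bid. I construct a serial auction in which, on every information structure, any no-regret algorithms converge on average to the unique Bayes Nash equilibrium. For every exchangeable prior, its guarantee is within $O(\log^2N/N)$ of the best guarantee that any mechanism offers against Bayesian buyers. For common values with a continuous positive density, $O(\log N)$ additional buyers close the gap. Bayes coarse correlated equilibrium gives a different answer. When each value is a common component with bounded density plus independent, identically distributed, non-degenerate noise, every mechanism falls short of the mean value by at least order $N^{-1/3}$ under that concept, while the shortfall under learning is of order $N^{-1/2}$. The guarantees are for the long run: my bound on the convergence time is exponential in $N$.
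\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

A seller rarely knows what the buyers know. If the buyers are Bayesian and the good has a common value, the best response to this ignorance is well understood. \citet{BD2021} find the mechanism that maximizes the lowest expected revenue over all information structures and equilibria, and its guarantee approaches the expected value of the good at rate $1/\sqrt N$. The guarantee presumes that the buyers reach an equilibrium, however complicated their information may be.

Bidding algorithms promise only low regret. \citet{Zhang2026} therefore replaces equilibrium by Bayes coarse correlated equilibrium (BCCE) and finds that the change is costly in the first-price auction. That paper leaves open which mechanism the seller should use against such buyers, and what can be guaranteed against contextual algorithms, which take informative signals as input. It also observes that letting deviations depend on signals does not by itself raise the coarse guarantee. The signals could be shares of a secret, useless one by one and decoded by a mediator who sees them all.

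In a market of learning algorithms, however, nobody sees all the signals. When rounds are independent and identically distributed (i.i.d.), only the past can correlate the buyers' bidding rules, and the past is independent of today's values and signals. I define the \textbf{learning revenue guarantee} (LRG) of a mechanism as its lowest revenue over all information structures and all no-regret play with this independence property. It lies between the coarse guarantee and the Bayesian one. The question of this paper is where it lies once the seller optimizes the mechanism. The answer, for exchangeable priors and many buyers, is that it nearly equals the Bayesian optimum.

\paragraph{A serial auction}
The buyers are placed in a line, and each submits a sealed bid for a fraction of whatever the earlier buyers leave. Each is charged according to a convex tariff that depends only on the earlier bids. Learners can sustain low revenue when their mistakes are correlated, because a buyer who moves together with the others may do better than any fixed rule, and can then afford further mistakes. The first buyer in the line has no such opportunity and must learn to best respond. This removes the opportunity from the second buyer, and so on. Theorem \ref{thm:serial} shows that no-regret play converges on average to the unique Bayes Nash equilibrium, uniformly over information structures. It also bounds revenue from below, for any prior, by the value of an optimal transport problem.

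\paragraph{The cost of learning}
The serial structure rules out the known optimal auction, in which each buyer's share depends on all bids. It nevertheless costs very little. By Theorem \ref{thm:main}, for every exchangeable prior on $[0,1]^N$ the optimal guarantees against learners and against Bayesian buyers differ by $O(\log^2N/N)$, with a universal constant. Under non-degenerate common values both fall short of the expected value by order $N^{-1/2}$, so the serial auction is optimal to first order. If the common value has a continuous positive density, Theorem \ref{thm:extra} gives a comparison in the manner of \citet{BK1996}: for large $N$, a serial auction with $N+O(\log N)$ learners guarantees as much as any mechanism with $N$ Bayesian buyers.

\paragraph{Learning and coarse equilibrium}
No such result holds for BCCE. Suppose each value is a common component with bounded density plus non-degenerate i.i.d.\ noise. Theorem \ref{thm:coarse} shows that the coarse guarantee of every mechanism falls short of the mean value by at least order $N^{-1/3}$, whereas the shortfall against learners is of order $N^{-1/2}$. In a stationary market, BCCE can thus misstate even the rate at which competition helps the seller.

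\paragraph{Two buyers}
The cost of learning can be exactly zero. With two buyers and a common-value good that must be sold, Proposition \ref{prop:two} shows that the two optimal guarantees coincide for every prior. I do not know whether they coincide in general.

Section \ref{sec:lit} reviews the literature and Section \ref{sec:model} sets out the model. Section \ref{sec:serial} constructs the auction, and Section \ref{sec:cost} compares it with the Bayesian optimum. Section \ref{sec:coarse} treats BCCE, Section \ref{sec:two} treats two buyers, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Related Literature}\label{sec:lit}

The paper draws on three lines of work. The first concerns informationally robust auctions. \citet{BBM2017} compute the guarantee of the first-price auction, \citet{Du2018} shows that a guarantee can approach the full common value, and \citet{BD2021,BD2024} characterize optimal mechanisms. From Brooks and Du I take the exponential signals behind my upper bound, the use of small upward deviations to bound revenue, and the idea of designing payments so that this bound depends on the bids only through marginal allocations. Their theorems concern equilibrium play. A small deviation from one's own current bid is not among the comparisons that a no-regret algorithm makes. \citet{BDZ2025} show that mechanisms in which buyers only choose whether to buy drive the price to the expected value in large markets. My concern is the distance from the optimal guarantee. The proof of Theorem \ref{thm:coarse} also reduces each buyer to a choice between entering and staying out, by a dual reduction in the spirit of \citet{BD2024dual}.

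The second line concerns learning in Bayesian games. The solution concept I use is not new. It is coarse correlated equilibrium of the strategic form, and it contains the limits of the dynamics of \citet{HST2015}. \citet{Forges1993} and \citet{Fujii2023} distinguish correlation devices that see the players' types from those that do not, and Fujii stresses that learning produces only the latter. \citet{Braverman2018} and \citet{Cai2023} study sellers who exploit particular classes of learners with private values, \citet{Camara2020} study a principal facing one no-regret agent, and \citet{Burgermeister2026} study gradient learners in first-price auctions. I allow arbitrary no-regret algorithms and arbitrary information.

The third line concerns games that are easy to learn. Pinning down behavior one step at a time is the logic of serial cost sharing \citep{MS1992} and of \citet{AM1992}, and pricing trades by differences of a potential is familiar from market making \citep{Hanson2003}. Section \ref{sec:two} uses the strategically zero-sum games of \citet{MV1978}. What is new here is that a mechanism with a serial structure can have a nearly optimal revenue guarantee.

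\section{Model}\label{sec:model}

\subsection{Setup}

A seller offers one unit of a good to $N\ge2$ risk-neutral buyers. The profile of values $v\in[0,1]^N$ has a prior $\pi$ that the seller knows. The prior is \emph{exchangeable} if relabeling the buyers does not change it, and values are \emph{common} if $v_1=\dots=v_N$ almost surely. Write $\theta\coloneqq\frac1N\sum_iv_i$ for the average value, $m$ for its mean, $F$ for its distribution function and $F^{-1}$ for its quantile function. Only Theorem \ref{thm:extra} uses the following assumption.

\begin{assumption}\label{ass:density}
Values are common, and $F$ is the same for every $N$ and has a density $f$ that is continuous and positive on $[0,1]$.
\end{assumption}

A \emph{mechanism} $M$ consists of compact metric action sets $A_i$, continuous allocations $q_i(a)\ge0$ with $\sum_iq_i(a)\le1$, and continuous payments $t_i(a)$. Each buyer has an action $0$ with $t_i(0,a_{-i})=0$ for all $a_{-i}$, which I call staying out. Finite action sets are a special case. Buyer $i$'s payoff is $u_i(v,a)=v_iq_i(a)-t_i(a)$, and expected revenue is $\Rev\coloneqq\E\sum_it_i(a)$.

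\subsection{Information and Three Guarantees}

An \emph{information structure} is a joint law of $v$ and signals $s_1,\dots,s_N$ in standard Borel spaces, with marginal $\pi$ on $v$. A \emph{strategy} of buyer $i$ is a measurable map $\xi_i$ from signals to actions.

\begin{definition}[Learning equilibrium]\label{def:learning}
A \emph{play} consists of a random element $\omega$, independent of $(v,s)$, and actions $a_i=b_i(s_i,\omega)$ with each $b_i$ measurable. It has \emph{regret at most} $\varepsilon\ge0$ if, for every buyer $i$ and strategy $\xi_i$,
\[
\E\big[u_i(v,\xi_i(s_i),a_{-i})-u_i(v,a)\big]\le\varepsilon .
\]
A \emph{learning equilibrium} is a play with regret at most zero.
\end{definition}

A Bayes Nash equilibrium is a learning equilibrium in which each buyer uses a separate, independent component of $\omega$. The next lemma explains the name.

\begin{lemma}[Repeated play]\label{lem:repeated}
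Let $(v^\tau,s^\tau)$, $\tau=1,\dots,T$, be i.i.d.\ draws from an information structure. Suppose that each action $a_i^\tau$ is a measurable function of $s_i^\tau$, the earlier draws, and random seeds independent of all draws. If
\[
\frac1T\sum_{\tau=1}^T\E\big[u_i(v^\tau,\xi_i(s_i^\tau),a_{-i}^\tau)-u_i(v^\tau,a^\tau)\big]\le\varepsilon
\]
for every $i$ and $\xi_i$, then the actions in a uniformly random round form a play with regret at most $\varepsilon$.
\end{lemma}

\begin{proof}
Let $\omega$ list the random round, the seeds, and the draws before that round. The current draw has the given law and is independent of $\omega$.
\end{proof}

With finitely many signals and actions, a buyer can make $\varepsilon$ vanish as $T$ grows by running a standard bandit algorithm for each signal \citep{Auer2002}. This requires no knowledge of the information structure.

Following \citet{Zhang2026}, a BCCE is a law of $(v,a)$, with marginal $\pi$ on $v$, under which no buyer gains by switching to a constant action. Let $RG(M)$, $LRG(M)$ and $CRG(M)$ be the infimum of revenue over, respectively, Bayes Nash equilibria, learning equilibria and BCCE, in the first two cases across all information structures. Write $RG^*_N$, $LRG^*_N$ and $CRG^*_N$ for their suprema over mechanisms. Each solution concept is contained in the next, so
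\[
CRG^*_N\;\le\;LRG^*_N\;\le\;RG^*_N .
\]
I call $RG^*_N-LRG^*_N$ the \emph{cost of learning}.

\section{The Serial Auction}\label{sec:serial}

\subsection{Allocation and Tariffs}

Each buyer submits a bid $a_i\in[0,1]$, and bids are simultaneous. Starting from the stock $r_0=1$, buyer $i$ receives the fraction $a_i$ of what remains:
\[
q_i=a_ir_{i-1},\qquad r_i=(1-a_i)\,r_{i-1}.
\]
For an indivisible good, $q_i$ is the probability of winning. The payments are determined by \emph{weights} $k_1,\dots,k_N\ge1$, a \emph{fee} $\eta\in(0,1]$, and a \emph{potential} $\psi:\mathbb R^N\to\mathbb R$ that is smooth and concave with all partial derivatives in $[0,1]$. Let
\[
d_i\coloneqq r_i/k_i
\]
be the weighted stock that buyer $i$ leaves behind.

The seller prices against a fictitious market in which buyer $i$ leaves a random fraction $Y_i$ of the stock. The $Y_i$ are independent, with $\Pr(Y_i\le y)=y^{k_i}$ on $[0,1]$. The counterparts of $r_i$ and $d_i$ in this market are
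\[
R_i\coloneqq Y_1\cdots Y_i,\qquad D_i\coloneqq R_i/k_i .
\]
Given the bids before $i$, define
\begin{equation}\label{eq:Psi}
\Psi_i(r)\coloneqq\E\,\psi\Big(d_1,\dots,d_{i-1},\frac{rY_i}{k_i},\frac{rY_iY_{i+1}}{k_{i+1}},\dots,\frac{rY_i\cdots Y_N}{k_N}\Big),
\end{equation}
where the expectation is over $Y$ only. This is the expected potential if a stock $r$ were handed to the fictitious buyers $i,\dots,N$. Buyer $i$ pays for the reduction in it that their purchase causes, plus a small fee:
\begin{equation}\label{eq:tariff}
t_i\coloneqq\Psi_i(r_{i-1})-\Psi_i(r_i)+\tfrac\eta2a_i^2 .
\end{equation}
A bid of zero costs nothing. I call this mechanism a \emph{serial auction}, and $p_i\coloneqq\Psi_i'(r_i)$ buyer $i$'s \emph{marginal price}.

\begin{lemma}[Revenue identity]\label{lem:identity}
Each $\Psi_i$ is concave with $0\le\Psi_i'\le1$. At every bid profile,
\begin{equation}\label{eq:identity}
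\sum_i\big[\Psi_i(r_{i-1})-\Psi_i(r_i)\big]\;=\;\E\psi(D)-\psi(d)+\sum_ip_id_i .
\end{equation}
\end{lemma}

\begin{proof}
Concavity and $\Psi_i'\ge0$ are inherited from $\psi$. Since $\E[Y_j]/k_j=1-\E[Y_j]$, the sum $\sum_{j\ge i}\E[Y_i\cdots Y_j]/k_j$ telescopes to $1-\E[Y_i\cdots Y_N]$, and so $\Psi_i'\le1$.

Let $\varphi(x)$ be the expectation in \eqref{eq:Psi} with $rY_i$ replaced by the number $x$. Then $\varphi(r_i)=\Psi_{i+1}(r_i)$, where $\Psi_{N+1}(r_N)\coloneqq\psi(d)$. The law of $Y_i$ gives $r^{k_i}\Psi_i(r)=\int_0^r\varphi(x)k_ix^{k_i-1}dx$. Differentiating yields $\Psi_i(r)+r\Psi_i'(r)/k_i=\varphi(r)$ for $r>0$, and by continuity for $r=0$. Hence $\Psi_i(r_i)=\Psi_{i+1}(r_i)-p_id_i$. Substitute this into the left side of \eqref{eq:identity}. The sum telescopes, and $\Psi_1(1)=\E\psi(D)$.
\end{proof}

\subsection{The Guarantee}

Let
\begin{equation}\label{eq:W}
W(\pi,k)\coloneqq\min\ \E\Big[\sum_iv_iD_i\Big],
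\end{equation}
where the minimum is over all couplings of $v\sim\pi$ with the vector $D$.

\begin{theorem}[Serial auctions]\label{thm:serial}
Fix any prior $\pi$, weights $k$ and $\gamma>0$. There are a serial auction with weights $k$ and a constant $C$ such that, on every information structure, the following hold.
\begin{enumerate}
\item[(i)] There is a Bayes Nash equilibrium $a_i^*=\xi_i^*(s_i)$ such that every play with regret at most $\varepsilon$ satisfies $\sum_i\big(\E[(a_i-a_i^*)^2]\big)^{1/2}\le C\sqrt\varepsilon$. In particular, $a^*$ is the only learning equilibrium, up to null sets.
\item[(ii)] Every play with regret at most $\varepsilon$ has $\Rev\ge W(\pi,k)-\gamma-C\sqrt\varepsilon$.
\end{enumerate}
If bids are restricted to the grid $\{0,1/n,\dots,1\}$, both inequalities hold with $\varepsilon+2/n$ in place of $\varepsilon$. Hence $LRG^*_N\ge W(\pi,k)$, even if the seller is confined to finite mechanisms.
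\end{theorem}

The proof is in Appendix \ref{app:serial}. Part (i) is an induction along the line. For part (ii), a buyer in equilibrium does not want to take slightly more of what remains, so $\E[p_id_i]$ is at least $\E[v_id_i]$, up to the fee. By \eqref{eq:identity}, revenue is then at least $\E\psi(D)+\E[v\cdot d-\psi(d)]$, again up to the fee. Choosing $\psi$ to be a dual solution of \eqref{eq:W} makes this at least $W(\pi,k)$, whatever the law of the actual bids.

The constant $C$ does not depend on the information structure. The bound on it that I obtain grows exponentially in $N$, so the comparisons below concern the long run of a market of given size.

\section{The Cost of Learning}\label{sec:cost}

\subsection{An Upper Bound for Every Mechanism}

Let $e_1,e_2,\dots$ be independent standard exponential variables, let $X_n\coloneqq e_1+\dots+e_n$, and let $G_n$ be the distribution function of $X_n$. Define
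\begin{equation}\label{eq:U}
w(x)\coloneqq F^{-1}\big(G_{N+1}(x)\big),\qquad U_N\coloneqq\E\,w(X_N).
\end{equation}

\begin{proposition}[Bayesian upper bound]\label{prop:upper}
If $\pi$ is exchangeable, then $RG^*_N\le U_N$.
\end{proposition}

The information structure in the proof is that of \citet{BD2021}, with one extra signal that nobody observes.

\begin{proof}
Let $\theta=w(X_{N+1})$, draw $v$ from $\pi$ conditional on $\theta$, and let buyer $i$ observe $e_i$. By exchangeability, every buyer's expected value given all $N$ signals is $\bar w(X_N)$, where $\bar w(x)\coloneqq\int_0^\infty w(x+y)e^{-y}dy$. Any mechanism has a Bayes Nash equilibrium, because types are independent, action sets are compact, and payoffs are bounded and equicontinuous in actions \citep[Theorem 1]{MW1985}.

Fix $h>0$. Buyer $i$ could stay out when $e_i<h$ and otherwise act as type $e_i-h$. Staying out pays at least zero and the exponential law is memoryless, so
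\begin{equation}\label{eq:shift}
\E\big[\bar w(X_N)q_i-t_i\big]\;\ge\;e^{-h}\,\E\big[\bar w(X_N+h)q_i-t_i\big].
\end{equation}
Now $\bar w(x)-e^{-h}\bar w(x+h)=\int_0^hw(x+y)e^{-y}dy\le(1-e^{-h})\,w(x+h)$. Thus $\E t_i\le\E[w(X_N+h)q_i]$, and $\Rev\le\E\,w(X_N+h)$. Let $h\downarrow0$.
\end{proof}

\subsection{Main Result}

For large $N$ I use weights that do not depend on the prior:
\begin{equation}\label{eq:weights}
k_i\coloneqq\max\{K+1-i,\,1\},\qquad K\coloneqq N-\lceil2\log N\rceil .
\end{equation}
In the fictitious market the first $K$ buyers then take equal expected shares, and the few who follow clear almost all of the remainder.

\begin{theorem}[Symmetric priors]\label{thm:main}
There is a universal constant $C$ such that, for every $N\ge2$ and every exchangeable prior on $[0,1]^N$,
\[
U_N-C\,\frac{\log^2N}{N}\;\le\;LRG^*_N\;\le\;RG^*_N\;\le\;U_N .
\]
For large $N$ the lower bound is delivered by a serial auction with weights \eqref{eq:weights}. If the law of the average value converges weakly to $F_\infty$ as $N\to\infty$, then both guarantees equal
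\begin{equation}\label{eq:rate}
m-\frac{c(F_\infty)+o(1)}{\sqrt N},\qquad c(F_\infty)\coloneqq\int_0^1F_\infty^{-1}(u)\,\Phi^{-1}(u)\,du,
\end{equation}
where $\Phi$ is the standard normal distribution function. The constant $c(F_\infty)$ is positive unless $F_\infty$ is degenerate.
\end{theorem}

The proof is in Appendix \ref{app:cost}. To see why the bounds meet, let $\rho(Z)$ be the minimum of $\E[\theta Z]$ over couplings of $\theta$ with a nonnegative variable $Z$. The upper bound is $\rho(N/X_{N+1})$. Under common values the lower bound is $\rho(\sum_iD_i)$. Both variables fluctuate around one on the scale $N^{-1/2}$, which is the source of the loss in \eqref{eq:rate}. Setting $Y_i=\exp(-e_i/k_i)$ places them on one probability space, where their root mean square distance is only $O(\sqrt{\log N}/N)$. When values differ, $D$ could also be correlated with the differences $v_i-\theta$. But $D_i$ changes slowly along the line, so these differences largely cancel.

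With a regular common value, the distance between the two variables enters the guarantee only through its square.

\begin{theorem}[Logarithmically many extra buyers]\label{thm:extra}
Under Assumption \ref{ass:density} there is a constant $C$, depending on $F$, such that for all large $N$,
\[
RG^*_N-LRG^*_N\le C\,\frac{\log N}{N^{3/2}}
\qquad\text{and}\qquad
LRG^*_{N+\lceil C\log N\rceil}\;\ge\;RG^*_N .
\]
Both bounds are delivered by serial auctions.
\end{theorem}

The proof is also in Appendix \ref{app:cost}. An additional buyer raises $U_N$ by at least order $N^{-3/2}$, which converts the first statement into the second.

\begin{example}[Uniform common value]\label{ex:uniform}
The auction also does well in small markets. Take $k_i=N+1-i$ and $Z=\sum_iD_i$. The recursion \eqref{eq:recursion} in Appendix \ref{app:cost} gives
\[
\E Z=\frac N{N+1},\qquad\Var Z=\frac N{(N+1)^2}-\frac{1+\frac12+\dots+\frac1N}{(N+1)(N+2)} .
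\]
Under common values, the Cauchy--Schwarz inequality gives $W\ge m\,\E Z-\sqrt{\Var\theta\,\Var Z}$. For $\theta$ uniform on $[0,1]$, $U_N$ is the probability that $X_N$ exceeds an independent copy of $X_{N+1}$, which is $\frac12\big(1-\binom{2N}N4^{-N}\big)$. Table \ref{tab:uniform} reports both bounds. Three learners in a serial auction guarantee more than any number of Bayesian buyers in a first-price auction without a reserve, whose guarantee is below $1/4$.
\end{example}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
$N$ & 2 & 3 & 5 & 10 & 100\\
\midrule
First-price auction, $CRG$ & 0.047 & 0.094 & 0.145 & 0.192 & 0.242\\
First-price auction, $RG$ & 0.167 & 0.200 & 0.222 & 0.237 & 0.249\\
Serial auction, $LRG$ at least & 0.243 & 0.285 & 0.332 & 0.383 & 0.467\\
Any mechanism, $RG$ at most & 0.313 & 0.344 & 0.377 & 0.412 & 0.472\\
\bottomrule
\end{tabular}
\caption{Guarantees for a uniform common value. The first two rows are from \citet{Zhang2026}.}
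\label{tab:uniform}
\end{table}

\section{Learning and Coarse Equilibrium}\label{sec:coarse}

One might expect a similar construction to work against BCCE. The next result shows that no mechanism does, in a standard model of interdependent values.

\begin{theorem}[Different rates]\label{thm:coarse}
Let $v_i=y+x_i\in[0,1]$, where $y$ has a bounded density and the $x_i$ are i.i.d., independent of $y$, non-degenerate and of mean zero. Hold these laws fixed as $N$ varies. There are constants $c,c'>0$ such that
\[
m-LRG^*_N=\frac{c+o(1)}{N^{1/2}},\qquad\text{while}\qquad m-CRG^*_N\ge\frac{c'}{N^{1/3}}\quad\text{for all }N\ge8 .
\]
\end{theorem}

The proof is in Appendix \ref{app:coarse}. By duality, any coarse guarantee can be certified using one randomized deviation per buyer, and the weight on that deviation acts as a probability of entry. If a buyer's probability is large, the worst case has the buyer stay out exactly when their own component $x_i$ is low, and the deviation loses value. If the probabilities are small, few buyers enter, and the worst case makes each entry a strong signal about $y$. The two losses balance at $N^{-1/3}$.

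To bring the guarantee within $\delta$ of the mean value, the seller therefore needs on the order of $\delta^{-2}$ learners, but at least on the order of $\delta^{-3}$ buyers in a BCCE.

\section{Two Buyers}\label{sec:two}

The gap in Section \ref{sec:cost} comes from a particular construction. In the following case a different construction removes it.

\begin{proposition}[No cost of learning]\label{prop:two}
Let $N=2$, let values be common with any distribution $F$ on $[0,1]$, and restrict the seller to mechanisms with $q_1+q_2=1$. Then the suprema of $LRG(M)$ and $RG(M)$ both equal $\E\big[F^{-1}(G_2(X_1))\big]$.
\end{proposition}

The proof is in Appendix \ref{app:two}. The Bayesian value is due to \citet{BD2021}. The new point is that it can be approached with payments whose sum is additively separable in the two bids. Total surplus is fixed, so the auction is then strategically zero-sum, and correlation through the past cannot lower revenue.

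\section{Conclusion}\label{sec:conclusion}

With i.i.d.\ rounds, an exchangeable prior and many buyers, informationally robust revenue guarantees depend very little on the assumption of equilibrium. A serial auction leads any contextual no-regret algorithms to its unique equilibrium, and it gives up only a lower-order term relative to the best mechanism for Bayesian buyers. The larger losses found under BCCE can therefore reflect the choice of auction and the power of the mediator, rather than the limits of learning.

Several questions are left open. I have not shown that the cost of learning is ever positive, nor that it is always zero. I have not shown that the same guarantees can be reached in a number of rounds polynomial in $N$. Finally, Theorem \ref{thm:serial} applies to asymmetric priors, but I have no matching upper bound for them.

\appendix

\section{Proof of Theorem \ref{thm:serial}}\label{app:serial}

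\paragraph{Step 1: the potential.}
By Kantorovich duality \citep[Theorem 1.3]{Villani2003}, $W(\pi,k)$ is the supremum of $\E\lambda(v)+\E\tilde\psi(D)$ over continuous functions on $[0,1]^N$ that satisfy $\lambda(v)+\tilde\psi(d)\le v\cdot d$. Choose a pair within $\gamma/4$ of the supremum, and set
\[
\psi_0(d)\coloneqq\min_{v\in[0,1]^N}\{v\cdot d-\lambda(v)\},\qquad d\in\mathbb R^N .
\]
This function is concave, is nondecreasing and $1$-Lipschitz in each coordinate, and is at least $\tilde\psi$ on $[0,1]^N$. Let $\psi$ be its convolution with a smooth symmetric probability density of small support. Then $\psi$ is a potential, $\psi\le\psi_0$ by Jensen's inequality, and $\psi\ge\psi_0-\gamma/4$ if the support is small enough. Hence
\begin{equation}\label{eq:dual}
v\cdot d-\psi(d)\ge\lambda(v),\qquad\E\lambda(v)+\E\psi(D)\ge W(\pi,k)-\gamma/2 .
\end{equation}
Set $\eta\coloneqq\min\{1,\gamma/N\}$.

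\paragraph{Step 2: the equilibrium.}
The payoff $u_i$ depends on the bids only through $a_{<i}\coloneqq(a_1,\dots,a_{i-1})$ and $a_i$. By Lemma \ref{lem:identity}, $u_i+\frac\eta2a_i^2$ is concave in $a_i$, and
\begin{equation}\label{eq:marginal}
\frac{\partial u_i}{\partial a_i}=r_{i-1}(v_i-p_i)-\eta a_i\in[-2,1].
\end{equation}
Having defined $a^*_{<i}$, let $g_i(x,s_i)\coloneqq\E[u_i(v,a^*_{<i},x)\mid s_i]$. This function is continuous and strongly concave in $x\in[0,1]$. It has a unique maximizer $a_i^*=\xi_i^*(s_i)$, which is measurable in $s_i$, and
\begin{equation}\label{eq:strong}
g_i(a_i^*,s_i)-g_i(x,s_i)\ge\tfrac\eta2(x-a_i^*)^2 .
\end{equation}
The profile $a^*$ is a Bayes Nash equilibrium.

\paragraph{Step 3: its revenue.}
Evaluate all quantities at $a^*$. The deviation to $a_i^*+h(1-a_i^*)$ is feasible for $h\in[0,1]$ and is unprofitable. Its derivative at $h=0$ is therefore nonpositive, and \eqref{eq:marginal} gives
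\[
\E[r_i(v_i-p_i)]\le\eta\,\E[a_i^*(1-a_i^*)]\le\eta/4 .
\]
Since $k_i\ge1$, it follows that $\E[p_id_i]\ge\E[v_id_i]-\eta/4$. Fees are nonnegative, so \eqref{eq:identity} and \eqref{eq:dual} yield
\[
\Rev\ge\E\psi(D)+\E[v\cdot d-\psi(d)]-N\eta/4\ge W(\pi,k)-\gamma .
\]

\paragraph{Step 4: low regret forces equilibrium play.}
Because $\psi$ is smooth, there is an $L$ such that each derivative \eqref{eq:marginal} is $L$-Lipschitz in every bid, for all $v$. Take a play with regret at most $\varepsilon$, and let $\delta_i\coloneqq(\E[(a_i-a_i^*)^2])^{1/2}$. Testing buyer $i$'s regret against $\xi_i^*$,
\begin{align*}
\varepsilon&\ge\E\big[u_i(v,a_{<i},a_i^*)-u_i(v,a_{<i},a_i)\big]\\
&\ge\E\big[u_i(v,a^*_{<i},a_i^*)-u_i(v,a^*_{<i},a_i)\big]-L\sum_{j<i}\E\big[|a_i-a_i^*|\,|a_j-a_j^*|\big].
\end{align*}
Since $\omega$ is independent of $(v,s)$, the law of $(v,a^*_{<i})$ given $(s_i,\omega)$ is its law given $s_i$. The first expectation in the last line therefore equals $\E[g_i(a_i^*,s_i)-g_i(a_i,s_i)]$. This is the step that fails for a BCCE. By \eqref{eq:strong} and the Cauchy--Schwarz inequality, $\varepsilon\ge\frac\eta2\delta_i^2-L\delta_i\sum_{j<i}\delta_j$, and so
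\[
\delta_i\le\sqrt{2\varepsilon/\eta}+\frac{2L}\eta\sum_{j<i}\delta_j .
\]
By induction, $\sum_i\delta_i\le N(1+2L/\eta)^{N-1}\sqrt{2\varepsilon/\eta}$, which is (i). Total payments are Lipschitz in the bids, so (ii) follows from Step 3 after enlarging $C$.

Finally, by \eqref{eq:marginal}, rounding a strategy to the grid changes its payoff by at most $2/n$. A play with regret at most $\varepsilon$ on the grid thus has regret at most $\varepsilon+2/n$ in the unrestricted auction. Letting $n\to\infty$ and then $\gamma\to0$ gives $LRG^*_N\ge W(\pi,k)$. \qed

\section{Proofs for Section \ref{sec:cost}}\label{app:cost}

Throughout, $N$ is large enough that $K\ge N/2$, the weights are \eqref{eq:weights}, and $Y_i=\exp(-e_i/k_i)$, which has the required law. Put
\[
Z\coloneqq\sum_{i=1}^ND_i,\qquad Z_N^*\coloneqq\frac N{X_{N+1}} .
\]
The variable $Z_N^*$ has mean $1$ and variance $1/(N-1)$.

\begin{lemma}[Change of measure]\label{lem:change}
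For every measurable $\phi\ge0$,
\[
\E[\phi(X_{N+1})Z_N^*]=\E[\phi(X_N)],\qquad\E[\phi(X_{N+1})Z]=\E[\phi(X_N)(1-R_N)].
\]
\end{lemma}

\begin{proof}
The first identity holds because $G_{N+1}'(x)N/x=G_N'(x)$. For the second, fix $i$ and condition on the $e_j$ with $j\le N$ and $j\ne i$. Call their sum $x$. As a function of $e_i$, the share $Q\coloneqq R_{i-1}-R_i$ has $Q(0)=0$ and $Q'=D_i$. Integrating over $(e_i,e_{N+1})$ with $u=e_i+e_{N+1}$, the conditional expectation of $\phi(X_{N+1})D_i$ is
\[
\int_0^\infty\phi(x+u)e^{-u}\int_0^uQ'(y)\,dy\,du=\int_0^\infty\phi(x+u)Q(u)e^{-u}du .
\]
Thus $\E[\phi(X_{N+1})D_i]=\E[\phi(X_N)(R_{i-1}-R_i)]$. Sum over $i$.
\end{proof}

The first identity gives $U_N=\E[w(X_{N+1})Z_N^*]$. Here $w(X_{N+1})$ has law $F$ and increases in $X_{N+1}$, while $Z_N^*$ decreases in it. By the rearrangement inequality,
\begin{equation}\label{eq:Urho}
U_N=\rho(Z_N^*).
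\end{equation}

\begin{lemma}[Closeness]\label{lem:close}
$\E[R_N^2]=O(N^{-4})$ and $\E[(Z-Z_N^*)^2]=O(\log N/N^2)$.
\end{lemma}

\begin{proof}
We have $\E Y_i=k_i/(k_i+1)$ and $\E Y_i^2=k_i/(k_i+2)$. Hence $\E R_N^2=2\cdot3^{-(N-K)}/((K+1)(K+2))$, and $3^{-(N-K)}\le N^{-2}$. This proves the first claim.

Define $Z_{N+1}\coloneqq0$ and
\begin{equation}\label{eq:recursion}
Z_i\coloneqq Y_i\,(1/k_i+Z_{i+1}),
\end{equation}
so that $Z_1=Z$ and $Y_i$ is independent of $Z_{i+1}$. By induction $\E Z_i\le1$. Writing $S_i\coloneqq\E Z_i^2-1$ and squaring \eqref{eq:recursion},
\[
S_i\le\frac1{k_i(k_i+2)}+\frac{k_i}{k_i+2}\,S_{i+1}.
\]
For $i>K$ we have $k_i=1$, so $S_{K+1}\le1/2$. For $i\le K$ and $j=k_i$, the inequality reads $(j+1)(j+2)S_i\le1+1/j+j(j+1)S_{i+1}$. Summing over $j=1,\dots,K$ gives $(K+1)(K+2)S_1\le K+2+\log K$.

Lemma \ref{lem:change} with $\phi(x)=N/x$ gives $\E[ZZ_N^*]=\frac N{N-1}-\E[NR_N/X_N]$. Therefore
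\begin{align*}
\E[(Z-Z_N^*)^2]&=S_1-\frac1{N-1}+2\,\E\Big[\frac{NR_N}{X_N}\Big]\\
&\le\frac1{K+1}-\frac1{N-1}+\frac{\log K}{K^2}+2\,\E\Big[\frac{NR_N}{X_N}\Big].
\end{align*}
Since $N-K=O(\log N)$, the first three terms total $O(\log N/N^2)$. The last is $O(N^{-2})$ by the Cauchy--Schwarz inequality, because $\E[(N/X_N)^2]$ is bounded.
\end{proof}

\begin{lemma}[Differences in values cancel]\label{lem:cancel}
Let $\pi$ be exchangeable and $x_i\coloneqq v_i-\theta$. Under every coupling of $v$ and $D$, $|\E\sum_ix_iD_i|=O(\log^2N/N)$, with a universal constant.
\end{lemma}

\begin{proof}
The $x_i$ are exchangeable, sum to zero and lie in $[-1,1]$. They therefore have mean zero and nonpositive covariances, and a sum of any $n$ of them has second moment at most $n$. The buyers $i>K$ contribute at most $\sum_{i>K}\E D_i\le\E R_K=1/(K+1)$.

Put $D_0\coloneqq1/(K+1)$. Since $\E[Y_i]/k_i=1/(k_i+1)$, the sequence $D_0,\dots,D_K$ is a martingale. Moreover, $\E D_{K+1-j}^2=(1+1/j)/((K+1)(K+2))$ for $j=1,\dots,K+1$. The increments $\zeta_l\coloneqq D_{K+1-l}-D_{K-l}$, $l=1,\dots,K$, are thus orthogonal, with $\E\zeta_l^2\le(lK)^{-2}$. Writing $\tilde x_j\coloneqq x_{K+1-j}$,
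\[
\sum_{i\le K}x_iD_i=D_0\sum_{j\le K}\tilde x_j+\sum_{l\le K}\zeta_l\,(\tilde x_1+\dots+\tilde x_l).
\]
The first term has mean zero. In the second, split $\{1,\dots,l\}$ according to the binary expansion of $l$ into blocks of the form $B_{p,b}\coloneqq\{2b\,2^p+1,\dots,(2b+1)2^p\}$. The block $B_{p,b}$ is used exactly by those $l\le K$ with $(2b+1)2^p\le l<(2b+2)2^p$. Its contribution is the product of $\sum_{j\in B_{p,b}}\tilde x_j$ and the sum of $\zeta_l$ over these $l$. By the Cauchy--Schwarz inequality, the expectation of this product is at most
\[
2^{p/2}\cdot\frac{2^{p/2}}{(2b+1)2^pK}=\frac1{(2b+1)K}
\]
in absolute value. Summing over $2^p\le K$ and $2b+1\le K$ gives at most $(1+\log_2K)(1+\log K)/K$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Since $v\cdot D=\theta Z+\sum_ix_iD_i$, Lemma \ref{lem:cancel} gives $W(\pi,k)\ge\rho(Z)-O(\log^2N/N)$. Any coupling of $\theta$ and $Z$ extends to one that includes $Z_N^*$ and preserves the joint law of $(Z,Z_N^*)$. As $0\le\theta\le1$, \eqref{eq:Urho} and Lemma \ref{lem:close} give
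\[
\rho(Z)\ge U_N-\E|Z-Z_N^*|=U_N-O(\sqrt{\log N}/N).
\]
None of the constants depends on $\pi$. Theorem \ref{thm:serial} and Proposition \ref{prop:upper} now prove the inequalities for large $N$. The remaining values of $N$ are covered by enlarging $C$, because $LRG^*_N\ge0$ and $U_N\le1$.

Let $\kappa_N$ be the quantile function of $\sqrt N(1-Z_N^*)$. Then $\sqrt N(m-U_N)=\int_0^1F^{-1}(u)\kappa_N(u)\,du$. By the central limit theorem $\kappa_N\to\Phi^{-1}$ pointwise. The $\kappa_N$ are bounded in $L^2$, so they converge in $L^1$. The functions $F^{-1}$ are bounded and converge almost everywhere to $F_\infty^{-1}$. This proves \eqref{eq:rate}. Finally, $c(F_\infty)$ is the covariance of a nondecreasing and a strictly increasing function of a uniform variable, so it is positive unless the former is almost surely constant. \qed

\subsection*{Proof of Theorem \ref{thm:extra}}

Let $\psi_N(z)\coloneqq\int_0^zw(N/x)\,dx$ for $z\ge0$. This function is concave, and $\psi_N'(Z_N^*)=w(X_{N+1})$. Its curvature is $-\psi_N''(z)=h_N(z)/f(\psi_N'(z))$, where
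\[
h_N(z)=\frac{N^{N+1}}{N!}\,z^{-N-2}e^{-N/z}
\]
is the density of $Z_N^*$, which peaks at $N/(N+2)$. By Stirling's formula and Assumption \ref{ass:density}, there are $c_1,c_2>0$ such that, for large $N$,
\begin{equation}\label{eq:curvature}
-\psi_N''(z)\le c_2\sqrt N\ \text{ for all }z>0,\qquad-\psi_N''(z)\ge c_1\sqrt N\ \text{ if }|z-1|\le2/\sqrt N .
\end{equation}
Let $\lambda_N(x)\coloneqq\inf_{z\ge0}\{xz-\psi_N(z)\}$. Every integrable $Z'\ge0$ satisfies $\rho(Z')\ge\E\lambda_N(\theta)+\E\psi_N(Z')$. Equality holds for $Z'=Z_N^*$, because the infimum at $x=w(X_{N+1})$ is attained at $z=Z_N^*$. Hence
\begin{equation}\label{eq:compare}
\rho(Z')-U_N\ge\E\psi_N(Z')-\E\psi_N(Z_N^*).
\end{equation}

\paragraph{Step 1: the gap.}
Under common values $W(\pi,k)=\rho(Z)$. Apply \eqref{eq:compare} to $Z$ and expand $\psi_N$ around $Z_N^*$:
\[
\rho(Z)-U_N\ge\E\big[w(X_{N+1})(Z-Z_N^*)\big]-\tfrac12c_2\sqrt N\,\E[(Z-Z_N^*)^2].
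\]
By Lemma \ref{lem:change}, the first term is $-\E[w(X_N)R_N]\ge-\E R_N$. Lemma \ref{lem:close} and Theorem \ref{thm:serial} then give, for some $c_3$ and all large $N$,
\begin{equation}\label{eq:gap}
LRG^*_N\ge U_N-c_3N^{-3/2}\log N .
\end{equation}
Together with Proposition \ref{prop:upper}, this is the first claim.

\paragraph{Step 2: the value of one more buyer.}
Write $Z_N^*=Z_{N+1}^*B$, where $B\coloneqq\frac N{N+1}X_{N+2}/X_{N+1}$. The ratio $X_{N+2}/X_{N+1}$ is independent of $X_{N+2}$, so $B$ is independent of $Z_{N+1}^*$. Also $\E B=1$, and $N(B-1)$ converges in law to $e_1-1$. By \eqref{eq:Urho} and \eqref{eq:compare},
\[
U_{N+1}-U_N\ge\E\big[\psi_N(Z_{N+1}^*)-\psi_N(Z_N^*)\big].
\]
Expand $\psi_N$ around $Z_{N+1}^*$. The linear term has mean zero, and the remainder in the bracket is nonnegative by concavity. The event
\[
\big\{|Z_{N+1}^*-1|\le N^{-1/2},\ \ 1\le N(B-1)\le2\big\}
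\]
has a positive limiting probability. On it, for large $N$, both points lie within $2/\sqrt N$ of $1$ and are at least $1/(2N)$ apart, so by \eqref{eq:curvature} the remainder is at least $c_1N^{-3/2}/8$. Hence $U_{N+1}-U_N\ge c_4N^{-3/2}$ for some $c_4>0$ and all large $N$.

\paragraph{Step 3: conclusion.}
Take $C\ge2c_3/c_4$ and $n\coloneqq N+\lceil C\log N\rceil$. For large $N$ we have $n\le N^2$, so Step 2 gives $U_n-U_N\ge c_4C\,n^{-3/2}\log N\ge c_3n^{-3/2}\log n$. By \eqref{eq:gap}, $LRG^*_n\ge U_N\ge RG^*_N$. \qed

\section{Proof of Theorem \ref{thm:coarse}}\label{app:coarse}

The average value converges to $y$, which is non-degenerate, so the first claim is \eqref{eq:rate}. For the second I use the minimax theorem of \citet{Fan1953} in the following form. Let a function on the product of a compact convex set and a convex set be affine in each argument and continuous in the first. Then minimization over the first argument and maximization over the second can be interchanged.

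\paragraph{Step 1: one deviation per buyer.}
Fix a mechanism $M$. For a law $\sigma$ of $(v,a)$ with marginal $\pi$, and finitely supported nonnegative measures $\alpha_i$ on $A_i$, let
\[
\mathcal L(\sigma,\alpha)\coloneqq\E_\sigma\sum_it_i(a)+\sum_i\int\E_\sigma\big[u_i(v,b,a_{-i})-u_i(v,a)\big]\,\alpha_i(db).
\]
The supremum over $\alpha$ is revenue if $\sigma$ is a BCCE and is infinite otherwise. Hence $CRG(M)=\sup_\alpha\min_\sigma\mathcal L(\sigma,\alpha)$, and it suffices to find a suitable $\sigma$ for each $\alpha$.

Let $|\alpha_i|$ be the total mass and $\beta_i\coloneqq|\alpha_i|/(1+|\alpha_i|)$. Let $\chi_i\in\{0,1\}$ be independent with means $\beta_i$, and jointly distributed with $v$ as specified in Step 2. Draw $b_i$ from $\alpha_i/|\alpha_i|$, independently of everything else, with $b_i=0$ if $\alpha_i=0$. Set $a_i=b_i$ if $\chi_i=1$ and $a_i=0$ otherwise. Define $\nu_i\coloneqq\E[v_i\mid\chi_i=0,\chi_{-i}]$, a function of $\chi_{-i}$.

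Deviating to $b_i$ changes nothing when $\chi_i=1$, and staying out pays at least zero. Since $|\alpha_i|(1-\beta_i)=\beta_i$, buyer $i$'s deviation term in $\mathcal L$ is at most
\[
\beta_i\,\E\big[\nu_iq_i(b_i,a_{-i})-t_i(b_i,a_{-i})\big]=\E\big[\chi_i\big(\nu_iq_i(a)-t_i(a)\big)\big].
\]
As $t_i=\chi_it_i$, the payments cancel, and
\begin{equation}\label{eq:virtual}
\mathcal L(\sigma,\alpha)\le\E\sum_i\chi_i\nu_iq_i(a)\le\E\max\Big\{0,\max_{i:\chi_i=1}\nu_i\Big\}.
\end{equation}

\paragraph{Step 2: the coupling.}
Put $\delta\coloneqq N^{-1/3}\le1/2$. Call buyer $i$ \emph{rare} if $\beta_i\le\delta$, and let $J$ be the number of rare buyers with $\chi_i=1$. Let $y$ be comonotone with $J$, using an independent uniform variable to split the atoms of $J$. For a rare buyer, let $x_i$ be independent of everything else. For any other buyer, let $x_i$ be comonotone with $\chi_i$ in the same way, so that $\chi_i=1$ on the top $\beta_i$ quantiles of $x_i$. These constructions use disjoint sets of independent variables, so $v$ has law $\pi$. Write $P_j\coloneqq\Pr(J=j)$ and $\bar y(j)\coloneqq\E[y\mid J=j]$.

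Let $\bar x>0$ be the mean of the upper half of the quantiles of $x_i$. If $i$ is not rare, then $\E[x_i\mid\chi_i=0]$ is at most the mean of the lowest $1-\delta$ quantiles, which is at most $-\delta\bar x$ because $\E x_i=0$. Hence $\nu_i\le\bar y(J)-\delta\bar x$.

If $i$ is rare and $\chi_i=1$, then $\nu_i=\bar y(J-1)$. Let $\bar f$ bound the density of $y$. The quantile function of $y$ then increases at rate at least $1/\bar f$, so $\bar y(j)$ exceeds the essential infimum of $y$ on $\{J=j\}$ by at least $P_j/(2\bar f)$. That infimum is nonnegative, since $y=\E[v_i\mid y]$, and it is at least $\bar y(j-1)$ when $j\ge1$. Thus \eqref{eq:virtual} gives
\[
\mathcal L(\sigma,\alpha)\le m-\E\min\big\{\delta\bar x,\ P_J/(2\bar f)\big\}.
\]

\paragraph{Step 3: conclusion.}
We have $\Var J\le N\delta=\delta^{-2}$. By Chebyshev's inequality, with probability at least $3/4$ the variable $J$ lies in a fixed set of at most $4/\delta+1\le5/\delta$ integers. Those among them with $P_j<\delta/20$ have total probability at most $1/4$. Hence $P_J\ge\delta/20$ with probability at least $1/2$, and
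\[
CRG(M)\le m-\tfrac\delta2\min\{\bar x,\,1/(40\bar f)\}.
\]
The bound does not depend on $M$. \qed

\section{Proof of Proposition \ref{prop:two}}\label{app:two}

Here $w\coloneqq F^{-1}\circ G_2$ and $U\coloneqq\E\,w(X_1)=\rho(1/X_2)$, as in \eqref{eq:Urho}.

\paragraph{Step 1: the upper bound.}
Let $\theta=w(X_2)$ and let buyer $i$ observe $e_i$. As in Proposition \ref{prop:upper}, an equilibrium exists and satisfies \eqref{eq:shift} with $w$ in place of $\bar w$. Summing over buyers and using $q_1+q_2=1$,
\[
(1-e^{-h})\,\Rev\le\int_0^\infty w(x)e^{-x}\min\{x,h\}\,dx\le hU .
\]
Letting $h\downarrow0$ gives $RG(M)\le U$.

\paragraph{Step 2: zero-sum auctions.}
Let $A_i=\{0,\dots,n\}$ and $q_i=a_i/(a_1+a_2)$, with $q_i=1/2$ at $(0,0)$. Consider the linear space of payments
\[
t_1=g_1(a_1)+z(a),\qquad t_2=g_2(a_2)-z(a),
\]
with $g_i(0)=0$ and $z(a)=0$ whenever $a_1a_2=0$. Then $u_1+u_2=\theta-g_1(a_1)-g_2(a_2)$.

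Given a learning equilibrium, form a new play in which each buyer uses an independent copy of $\omega$. Revenue, total payoff, and the payoff of every deviation to a strategy are unchanged. Each buyer's new payoff is at most the supremum of their deviation payoffs, which is at most their old payoff. The totals agree, so both inequalities are equalities, and the new play is a Bayes Nash equilibrium. Hence $LRG(M)=RG(M)$ for these mechanisms.

\paragraph{Step 3: they approach the bound.}
Fix $\alpha>0$ and write $a_i^+\coloneqq\min\{a_i+1,n\}$. If $\sigma$ is the law of $(v,a)$ in a Bayes Nash equilibrium, then revenue is at least
\[
\mathcal L(\sigma,t)\coloneqq\E_\sigma\Big[t_1+t_2+\alpha\sum_i\big(u_i(v,a_i^+,a_{-i})-u_i(v,a)\big)\Big].
\]
By the minimax theorem stated in Appendix \ref{app:coarse}, $\sup_tRG(M)\ge\min_\sigma\sup_t\mathcal L(\sigma,t)$, where $\sigma$ ranges over all laws with marginal $\pi$. The inner supremum is finite only if the terms in $t$ vanish identically, that is,
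\[
(1+\alpha)\,\E g_i(a_i)=\alpha\,\E g_i(a_i^+),\qquad\E z(a_1^+,a_2)=\E z(a_1,a_2^+)
\]
for all admissible $g_i$ and $z$. Put $\beta\coloneqq\alpha/(1+\alpha)$. The first condition gives $\Pr(a_i=j)=(1-\beta)\beta^j$ for $j<n$. For $1\le j,l<n$, take $z=\one\{a_1=j,\,a_2>0\}$ and $z=\one\{a=(j,l)\}$ in the second. This gives
\[
\Pr\big(a=(j-1,0)\big)=(1-\beta)^2\beta^{j-1},\qquad\Pr\big(a=(j-1,l)\big)=\Pr\big(a=(j,l-1)\big).
\]
Hence every profile with $S\coloneqq a_1+a_2\le n-2$ has probability $(1-\beta)^2\beta^S$.

What remains of $\mathcal L$ is $\alpha\,\E\big[\theta\sum_i(q_i(a_i^+,a_{-i})-q_i(a))\big]$. The sum is always nonnegative, and it equals $1/(S+1)$ when $S\le n-2$. Therefore
\[
\sup_tRG(M)\ge\rho\Big(\frac\alpha{S+1}\,\one\{S\le n-2\}\Big).
\]
As $\alpha\to\infty$ and $n/\alpha\to\infty$, the argument of $\rho$ converges in law to $1/X_2$. For a variable $Z'\ge0$ with quantile function $\kappa$, $\rho(Z')=\int_0^1F^{-1}(1-u)\kappa(u)\,du$. By Fatou's lemma, the lower limit of the bound is at least $\rho(1/X_2)=U$. \qed

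\end{document}
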